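\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gCov}{\mathrm{gCov}}
\newcommand{\bi}[1]{\boldsymbol{#1}}

\begin{document}

\title{A square-root law for screening groups of bounded features via Gini distance correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Screening by the Gini distance correlation (GDC) ordinarily measures every feature of a group on every subject. We determine, up to logarithmic factors, how many measurements are needed. Consider $q$ features in $[0,1]$ whose Gini mean difference is of order $\sqrt q$, and suppose that subjects can be sampled by class. Their GDC with the label can be estimated to a fixed relative error plus an additive error $\eps$ from $\min(\sqrt q,1/\eps)/\eps$ measurements, times a power of $\log(1/\eps)$. The dependence among features and the number of classes are arbitrary. If no class has probability above $2/3$, this order is necessary even to detect a GDC of $\eps$, while methods that measure whole subjects need order $q/\eps$. Under the same conditions we find the price of measuring at most $m$ features per subject. For $q\ge\eps^{-2}$, detection is impossible when $m$ is below a small multiple of $1/\eps$, and above a large multiple the logarithm of its cost is of order $1/(m\eps^2)+\log(1/\eps)$. Finally, with only a finite first moment, a group whose subgroups of size $m$ are all independent of the label has GDC at most $8\exp\{-m^2/(48q)\}$. The order of this exponent is sharp for $\sqrt q\le m\le q/4$.
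\end{abstract}

\noindent{\bf Keywords:} Gini distance correlation; Group screening; Interaction order; Measurement cost; Minimax lower bound; Sure independence screening.

\vskip.2cm
\noindent{\textit{MSC 2020 subject classification}: 62H30, 62C20, 68W20}

\section{Introduction}

Feature screening is meant to be the inexpensive first stage of an ultrahigh-dimensional analysis. Fan and Lv \cite{FL} introduced it for linear models. Model-free versions followed, based on the distance correlation \cite{LZZ} and, for a categorical response, on conditional distribution functions \cite{CLZ}. Sang and Dang \cite{SD} proposed ranking whole groups of features by the Gini distance correlation (GDC) of Dang et al.\ \cite{Dang}. Their theory treats groups of fixed size, and they point out that a group is much more costly to score than a single feature. Their breast cancer study already uses groups of up to 200 genes. This raises two questions. How must the cost of screening grow with the size of a group? And what does the GDC of a large group see that its small subgroups do not?

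Much work has reduced the arithmetic needed for distance and kernel statistics. The tools include random projections \cite{HH}, sketches \cite{PT}, compression \cite{DDM} and, most recently, prefix sums \cite{CPS} and fast random features \cite{MSW}. All of these use the complete feature vector of each subject they process. For a group of $q$ features, any such method needs order $q/\eps$ measurements to detect a GDC of $\eps$ (Remark \ref{rows}). The cost of individual coordinates is studied in the huge object model of Goldreich and Ron \cite{GR}, but for binary strings and a transportation distance. Multilevel Monte Carlo \cite{BG} can be applied to sampled coordinates, but it pays the Monte Carlo price $\eps^{-2}$. This is no gain when $\eps\le1/q$.

On the second question, it is known that in high dimension, under weak dependence among coordinates, the energy distance is governed by low-order moments \cite{CZ,ZS}. Features are often grouped precisely because they are strongly dependent, and those results then do not apply.

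In this paper we answer both questions without restricting the dependence. The first two results below concern bounded features with nondegenerate spread and subjects sampled by class. Their lower bounds assume that no class has probability above $2/3$.
\begin{enumerate}
\item The number of measurements needed to screen a group at level $\eps$ is $\min(\sqrt q,1/\eps)/\eps$, up to logarithmic factors. The upper bound estimates the GDC itself, so it also supports ranking. It does not depend on the number of classes.
\item If at most $m$ features may be measured on one subject, we locate, up to a constant factor, the value of $m$ at which detection becomes possible. Above that value we determine the order of the logarithm of the cost.
\item For any distribution with a finite first moment, a GDC of $\rho>0$ forces some subgroup of $O(\sqrt{q\log(e/\rho)})$ features to be dependent on the label. Examples show that this order is sharp as long as it is below a fixed fraction of $q$.
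\end{enumerate}

The main new construction is the estimator behind the first result. It rests on the fact that a Gaussian kernel is the Hellinger affinity of two Poisson processes on the set of \emph{features}. We also borrow Levin's method of dividing work among scales \cite{Levin}, sparse covers \cite{AP}, the Poisson estimator \cite{BPRF} and mixture importance sampling \cite{VG}. The other two results adapt ideas from lossy population recovery \cite{PSW,DOS}, the approximate degree of the OR function \cite{NS,BCWZ} and bounded indistinguishability \cite{BIVW,BMTW}. We prove the versions that we need.

Section \ref{sec:main} gives the procedure and the theorems. Section \ref{sec:ex} presents the examples behind the lower bounds, and Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Grouped feature screening from partial measurements}\label{sec:main}

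Let the label $Y$ take the values $1,\dots,K$ with probabilities $p_1,\dots,p_K$, and let $\bi X_{(1)},\dots,\bi X_{(r)}$ be groups of sizes $q_1,\dots,q_r$. We drop the index $l$ when discussing one group $\bi X\in\mathbb R^q$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

\subsection{Gini distance correlation}

Let $\bi X'$ be an independent copy of $\bi X$, and let $\bi X^\circ$ be a conditionally independent copy given $Y$. The Gini mean difference, the Gini covariance and the GDC are \cite{Dang}
\[
\Delta=\E\|\bi X-\bi X'\|,\qquad \gCov=\Delta-\E\|\bi X-\bi X^\circ\|,\qquad \rho=\gCov/\Delta .
\]
When $0<\Delta<\infty$, we have $\rho\in[0,1]$, and $\rho=0$ exactly when $\bi X$ and $Y$ are independent.

For a bandwidth $h>0$ put
\[
t=\frac1{qh^2},\qquad d(x,x')=\sqrt t\,\|x-x'\|,\qquad G_h(x,x')=e^{-d(x,x')^2/2}.
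\]
Let $F_k$ be the law of $\bi X$ in class $k$, and define
\begin{align*}
M_h(k,k')&=\iint G_h\,d(F_k-F_{k'})\,d(F_k-F_{k'}),\\
M_h&=\sum_{k,k'}p_kp_{k'}M_h(k,k')=2\{\E G_h(\bi X,\bi X^\circ)-\E G_h(\bi X,\bi X')\}.
\end{align*}
Both are nonnegative because $G_h$ is positive definite. Direct integration gives
\begin{equation}\label{mix}
\frac{\|x-x'\|}{\sqrt q}=\sqrt{\frac2\pi}\int_0^\infty\{1-G_h(x,x')\}\,dh,
\qquad g:=\frac{\gCov}{\sqrt q}=\frac1{\sqrt{2\pi}}\int_0^\infty M_h\,dh .
\end{equation}
If $\bi X\in[0,1]^q$, then $\rho\ge g$ and $M_h\le\min(2,h^{-2})$.

\subsection{The cost of screening}

A procedure may draw labels from $(p_k)$ and may draw independent subjects from any class. It sees a feature of a subject only by \emph{reading} that entry. Its cost is the number of distinct entries read. All choices may be randomized and may depend on earlier readings. This describes a labelled collection of specimens on which each assay is paid for. It also describes a stored data matrix, by taking the population to be its empirical distribution.

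We use the following conditions.
\begin{description}
\item[C1] Every feature takes values in $[0,1]$.
\item[C2] For a known $\sigma\in(0,1/3]$, every group satisfies $\Delta\ge\sigma\sqrt q$.
\item[C3] $\max_kp_k\le2/3$.
\end{description}
Under \textbf{C1}, condition \textbf{C2} holds if the features in each group have average variance at least $\sigma/2$, because $\|x-x'\|\ge\|x-x'\|^2/\sqrt q$. Condition \textbf{C3} is used only for lower bounds, which hold for each given $(p_k)$ satisfying it.

\begin{theorem}\label{est}
Let $\eps,\eta\in(0,1)$ and $L=\log(e/\eps)/(\eta\sigma)$. There is a procedure that reads at most
\[
CL^C\,\frac{\min(\sqrt q,1/\eps)}{\eps}
\]
entries and, under \textbf{C1}--\textbf{C2}, returns $\tilde\rho$ with $P(|\tilde\rho-\rho|\le\eta\rho+\eps)\ge3/4$.
\end{theorem}

For example, take any labelled $n\times q$ matrix whose empirical distribution satisfies \textbf{C1}--\textbf{C2}. For fixed $\eta$ and $\sigma$, its plug-in GDC can be found to relative error $\eta$ plus additive error $1/n$ by reading $O(n\sqrt q\log^Cn)$ of its $nq$ entries.

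The next theorem gives sure screening and ranking, and shows that the cost is optimal up to logarithmic factors. Put
\[
\mathcal N=\frac1\eps\sum_{l=1}^r\min(\sqrt{q_l},1/\eps).
\]

\begin{theorem}\label{screen}
(i) Let $\eps\in(0,1)$ and $\alpha\in(0,1/2)$. Under \textbf{C1}--\textbf{C2}, one can compute scores $\tilde\rho_l$ from at most $C\{\log(e/\eps)/\sigma\}^C\mathcal N\log(r/\alpha)$ entries so that the following holds with probability at least $1-\alpha$. The set $\hat{\mathcal A}=\{l:\tilde\rho_l\ge3\eps/4\}$ satisfies
\[
\{l:\rho_l\ge\eps\}\subseteq\hat{\mathcal A}\subseteq\{l:\rho_l>\eps/2\},
\]
and $\tilde\rho_l>\tilde\rho_{l'}$ whenever $\rho_l\ge\max(\eps,2\rho_{l'})$.

(ii) Assume \textbf{C3}, $\min_lq_l\ge2$ and $\eps\le c$. Suppose that, for every law satisfying \textbf{C1}--\textbf{C2}, a procedure keeps all groups with $\rho_l\ge\eps$ and discards all groups with $\rho_l=0$ with probability at least $2/3$. Then its expected cost is at least $c\mathcal N$ for some such law.
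\end{theorem}

\begin{remark}\label{rows}
Under the conditions of Theorem \ref{screen}(ii), any test of $\rho=0$ against $\rho\ge\eps$ must examine order $1/\eps$ subjects. This is the case $b=1$ in the proof. A method that reads whole subjects therefore costs at least $cq/\eps$, however fast its arithmetic.
\end{remark}

\begin{remark}
In Theorem \ref{est}, condition \textbf{C1} may be replaced by $\max_j\E e^{|X_j|}\le C_0$, with constants depending on $C_0$. Clipping each feature at $\pm T$, where $T=C\log\{e/(\sigma\eps)\}$, moves $\bi X$ by at most $c\sigma\eps\sqrt q$ in mean norm. It therefore changes $\rho$ by at most $\eps/4$. After an affine rescaling, \textbf{C1}--\textbf{C2} hold with $\sigma/(4T)$ in place of $\sigma$.
\end{remark}

\subsection{The estimator}\label{sec:proc}

Take $\eta\le1/16$, and set
\[
\delta=(\eps\eta)^{A_0},\quad \ell=\log(1/\delta),\quad \lambda=c_0\eta^2\ell^{-4},\quad R_0=\sqrt{24\ell},
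\]
where $A_0$ is a large and $c_0$ a small absolute constant. The basic operation is a \emph{probe}. Its inputs are a bandwidth $h$, two classes $k,k'$ and an integer $n\le1/\delta$.

\begin{enumerate}
\item Draw an unread pool of $N=\lceil1/\delta\rceil$ subjects from class $k$ and $N$ more from class $k'$. Sample $x_1,\dots,x_n$ with replacement from the first half and $x_{n+1},\dots,x_{2n}$ from the second. Give them the signs $y_i=1$ and $y_i=-1$, respectively.

\item Draw $J=(J_1,\dots,J_q)$ with independent Poisson$(t/\lambda)$ coordinates. On all $2n$ subjects, read the features with $J_j>0$. Define the pseudometric
\[
\hat d(x,x')=\Big\{\lambda\sum_jJ_j(x_j-x'_j)^2\Big\}^{1/2}.
\]

\item Apply Lemma \ref{cover} to these $2n$ points, with radius $R_0+1$. This gives overlapping clusters of total size at most $4n$. Each has a center, and each index $i$ is assigned a cluster $\mathcal C(i)$ containing its $\hat d$-ball of radius $R_0+1$.

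\item For each cluster $\mathcal C$, with center $v$, and each $i\in\mathcal C$, draw a fresh copy $J'$ of $J$. Read $x_i$ and $v$ where $J'_j>0$, and compute
\begin{equation}\label{W}
W_{i,\mathcal C}=\prod_j\Big\{1+\frac\lambda2(v_j^2-x_{ij}^2)\Big\}^{J'_j}.
\end{equation}

\item Let $\pi_x$ be the law of a vector with independent Binomial$(J_j,\lambda x_j^2)$ coordinates, and let $\bar\pi=(2n)^{-1}\sum_i\pi_{x_i}$. Let $I$ be uniform on $\{1,\dots,2n\}$, let $S\sim\pi_{x_I}$ and $T=J-S$, and let $v$ be the center of $\mathcal C(I)$. Put
\[
\omega_i=\frac1n\sqrt{\frac{\pi_{x_i}(S)}{\bar\pi(S)}},\qquad
\hat A=\sum_{i\in\mathcal C(I)}y_i\omega_iW_{i,\mathcal C(I)}\prod_j\left(\frac{1-\lambda v_j^2}{1-\lambda x_{ij}^2}\right)^{T_j/2}.
\]
Return $Z=\{\E_{I,S}\min(\hat A^2,16)\}^{1/2}$. This step reads nothing new.
\end{enumerate}
Since $\E\sum_jJ_j=1/(\lambda h^2)$ and only $2n$ subjects are involved, the expected cost of a probe is at most
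\begin{equation}\label{cost}
10n\min\{q,1/(\lambda h^2)\}.
\end{equation}

Probes are combined as follows. Let $u$ run over the numbers $\eps,2\eps,4\eps,\dots$ not exceeding $1/\eps$, and put $\theta_u=\eps/(u\ell)$. For each $u$, let $s$ run over those of $16,8,4,\dots$ that are at least $\theta_u$. For each pair $(u,s)$, run $B_{u,s}$ independent probes of size $n_s$, where
\[
B_{u,s}=\lceil\ell^2s/(\eta\theta_u)\rceil,\qquad n_s=\lceil C\ell/(\eta^2s)\rceil .
\]
Each probe draws its own $h$ uniformly from $[u,2u]$ and its own independent labels $k,k'$. With $\psi_s(z)=\min\{(z-s)_+,s\}$, define
\begin{equation}\label{gt}
\tilde g=\frac1{\sqrt{2\pi}}\sum_uu\sum_s\frac1{B_{u,s}}\sum_{i=1}^{B_{u,s}}\psi_s(Z_{u,s,i}^2).
\end{equation}
The score $\tilde\rho$ is $\tilde g$ divided by a simple estimate of $\Delta/\sqrt q$.

Ignoring logarithms, bandwidths near $u$ have weight $u$ in \eqref{mix}, so they call for $u/\eps$ subjects. Each is measured on $\min(q,u^{-2})$ features. The product is largest at $u=q^{-1/2}$, which is the source of the square root.

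\subsection{Small panels and the order of interactions}

Often only a limited panel of features can be measured on each specimen. Consider tests of $\rho=0$ against $\rho\ge\eps$ that read at most $m$ features of any one subject and have both error probabilities at most $1/3$ over all laws satisfying \textbf{C1}--\textbf{C2}. Let $N_m$ be their smallest worst-case cost, with $N_m=\infty$ if there is no such test. Put
\[
q_*=\min(q,\eps^{-2}),\qquad \Lambda=\log\frac{e}{\eps\sqrt{q_*}},\qquad H=q_*\Lambda .
\]

\begin{theorem}\label{panel}
Assume \textbf{C3}, $q\ge2$ and $\eps\le c$. With constants depending only on $\sigma$:

(i) If $1\le m\le c\min(q,\sqrt H)$, then $N_m=\infty$.

(ii) If $C\sqrt H\le m\le q$, then
\[
c\left(\frac Hm+\log\frac1\eps\right)\le\log N_m\le C\left(\frac Hm+\log\frac1\eps\right).
\]
\end{theorem}

For $q\ge\eps^{-2}$ we have $H=\eps^{-2}$. Detection then becomes possible at a panel size of order $1/\eps$, but its cost becomes polynomial in $1/\eps$ only at a panel size of order $\eps^{-2}/\log(1/\eps)$.

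The last theorem needs none of \textbf{C1}--\textbf{C3}.

\begin{theorem}\label{order}
Suppose that $0<\Delta<\infty$, that $1\le m\le q$, and that every subvector of $m$ features is independent of $Y$. Then
\[
\rho\le8\exp\{-m^2/(48q)\}.
\]
If $\sqrt q\le m\le q/4$, there is such a law, with binary features and two equally likely classes, for which $\rho\ge\exp(-Cm^2/q)$.
\end{theorem}

Thus a group can have a GDC bounded away from zero although no $\sqrt q$ of its features carry any information about the label. This cannot happen for subgroup sizes of larger order than $\sqrt q$.

\section{Least favorable examples}\label{sec:ex}

Both examples start from two laws $\Gamma_0,\Gamma_1$ on $\{0,1\}^b$. For $b\le q/2$ we turn a bit vector into a group as follows. Repeat each bit $\lfloor q/(2b)\rfloor$ times, and set all remaining features equal to one independent fair coin. The coin fills at least half of the group, so $\Delta\ge\sqrt q/3$ and \textbf{C1}--\textbf{C2} hold.

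By \textbf{C3}, the classes can be divided into two sets, each of probability at least $1/3$. In the \emph{alternative model} one set uses $\Gamma_0$ and the other uses $\Gamma_1$. In the \emph{null model} all classes use $\Gamma_0$.\\

\noindent{\bf\textit{Example 3.1 (A marker at a random position)}}

With probability $\beta$, exactly one uniformly chosen bit equals one. Otherwise all bits are zero. Take $\beta=1/4$ for $\Gamma_0$ and $\beta=1/4+\gamma$ for $\Gamma_1$, where $0<\gamma\le1/4$. We show below that the GDC is at least of order $\gamma^2/\sqrt b$, while one reading carries information of order at most $\gamma^2/b$.\\

\noindent{\bf\textit{Example 3.2 (An interaction of high order)}}

Let $D$ be an integer with $\sqrt b\le D\le b/4$, and let
\[
F(\phi)=\frac2{D+2}\Big|\sum_{j=0}^D\sin\frac{(j+1)\pi}{D+2}\,e^{\mathrm ij\phi}\Big|^2
\]
be the Fej\'er--Korovkin kernel. Draw $\phi\in[-\pi,\pi]$ from the density $F(\phi)\{1\pm\cos((2D+1)\phi)\}/(2\pi)$, with the plus sign for $\Gamma_0$ and the minus sign for $\Gamma_1$. Given $\phi$, the bits are independent Bernoulli$(\sin^2(\phi/2))$. We show below that any $D$ bits have the same law under $\Gamma_0$ and $\Gamma_1$, although the probabilities of the zero vector differ.

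\section{Conclusions and Discussion}\label{sec:disc}

Under \textbf{C1}--\textbf{C3}, and up to logarithmic factors, the measurement cost of GDC screening grows like the square root of the group size until that size reaches $\eps^{-2}$, and then stops growing. The saving requires neither a model nor sparsity within the group.

These are theoretical results, and we report no numerical study. The powers of $\log(1/\eps)$ and $1/\eta$ in Theorem \ref{est} are large, and we have not optimized them. We count measurements and make no claim that the arithmetic is optimal. The estimator of Theorem \ref{est} may read many features of a cluster center, so Theorem \ref{panel} uses a different estimator and is sharp only on the logarithmic scale. It remains open to determine $N_m$ up to logarithmic factors, and to decide whether a nonadaptive design can achieve Theorem \ref{est}.

\section{Appendix}

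We begin with the lemmas. Lemmas \ref{cover}--\ref{probe} serve Theorem \ref{est} and use the parameters of Section \ref{sec:proc}, together with $R_1=100\ell^{3/2}$.

For $x\in[0,1]^q$, let $P_x$ and $Q_x$ be the product Poisson laws with means $(tx_j^2)_j$ and $(t/\lambda-tx_j^2)_j$. Let $\Pi$ be the law of $J$. Poisson thinning and the formula for the affinity of two Poisson laws give, for $J=S+T$,
\begin{equation}\label{thin}
\Pi(J)\pi_x(S)=P_x(S)Q_x(T),\qquad \sum_S\sqrt{P_x(S)P_{x'}(S)}=G_h(x,x').
\end{equation}

\begin{lemma}\label{cover}
Given $2n$ points in a pseudometric space and $R>0$, there are clusters of total size at most $4n$ such that each ball of radius $R$ about one of the points lies in some cluster. Each cluster contains a center within distance $2R\{1+\log_2(2n)\}$ of all its members.
\end{lemma}

\noindent\textbf{Proof.} This is the ball-growing argument of \cite{AP}. Maintain a set of remaining points that contains the $R$-ball of every unassigned point. Choose an unassigned $v$, and let $B_j$ be the set of remaining points within distance $jR$ of $v$. Take the least $j\ge0$ with $|B_{2j+2}|\le2|B_{2j}|$; then $j\le\log_2(2n)$. Create the cluster $B_{2j+2}$ with center $v$, assign to it the unassigned points of $B_{2j+1}$, and remove $B_{2j}$. The triangle inequality shows that the cluster contains the required balls and that the invariant is preserved. The removed sets are disjoint, which bounds the total size. \hfill$\Box$

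\begin{lemma}\label{poi}
Let $x,v\in[0,1]^q$.

(a) $|\hat d(x,v)-d(x,v)|\le1$ except with probability $2\delta^{10}$.

(b) If $d(x,v)\le R_1$ and $T\sim Q_x$, then $|\log\{Q_v(T)/Q_x(T)\}|\le\eta$ except with probability $2\delta^{10}$.

(c) The product $W$ in \eqref{W}, formed from $x$ and $v$, has mean $\exp\{t(\|v\|^2-\|x\|^2)/2\}$. If $d(x,v)\le R_1$, then $W/\E W$ has $L^{10\ell}$ norm at most $2$.
\end{lemma}

\noindent\textbf{Proof.} Write $d=d(x,v)$. The variable $\hat d^2$ is a weighted Poisson sum with mean $d^2$, variance at most $\lambda d^2$ and weights at most $\lambda$. By Bernstein's inequality, $|\hat d^2-d^2|\le d/2+1/8$ except with probability $2e^{-1/(8\lambda)}\le2\delta^{10}$. This gives (a), since $|\hat d-d|>1$ implies $|\hat d^2-d^2|>\max(d,1)$.

The mean in (c) follows from the Poisson generating function. Both $Q_v(T)/Q_x(T)$ and $W/\E W$ have the form $\zeta=\prod_j(1+a_j)^{T_j}e^{-\nu_ja_j}$, where the $T_j$ are independent Poisson$(\nu_j)$, $\nu_j\le t/\lambda$ and $|a_j|\le4\lambda|x_j-v_j|$. For $1\le|s|\le11\ell/\eta$ and small $c_0$, we have $|sa_j|\le1/2$ and
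\[
\log\E\zeta^s=\sum_j\nu_j\{(1+a_j)^s-1-sa_j\}\le Cs^2\lambda R_1^2\le\ell .
\]
Markov's inequality with $s=\pm11\ell/\eta$ proves (b). Taking $s=10\ell$ proves (c). \hfill$\Box$

\begin{lemma}\label{probe}
Under \textbf{C1}, there is a random variable $M^*\in[0,16]$, determined by the pool and $J$, such that $|\E M^*-M_h(k,k')|\le C\delta$ and, for every $n\le1/\delta$,
\[
P\left(|Z-\sqrt{M^*}|\le2\eta\sqrt{M^*}+C\sqrt{\ell/n}\right)\ge1-2\delta .
\]
The law of $M^*$ does not depend on $n$.
\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: an exact representation of the kernel.} Fix the pool. For each $S$, let $z(S)$ be a pool point $z$ that maximizes $P_z(S)$. This function is used only in the proof. By \eqref{thin}, $P_x\{S:P_z(S)\ge P_x(S)\}\le G_h(x,z)$. Hence, for every pool point $x$,
\begin{equation}\label{dec}
P_x\{S:d(x,z(S))>R_0\}\le2Ne^{-R_0^2/2}\le\delta^{10}.
\end{equation}
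Given $J$, define vectors indexed by $0\le S\le J$, with $T=J-S$, by
\[
U_x(S)=\sqrt{\frac{Q_{z(S)}(T)}{Q_x(T)}},\qquad V_x=\sqrt{\pi_x}\,U_x,\qquad \bar V_x=\sqrt{\pi_x}\,\min(U_x,2).
\]
Then $\|\bar V_x\|\le2$. By \eqref{thin},
\begin{equation}\label{exact}
\E_J\langle V_x,V_{x'}\rangle=\sum_{S,T}\sqrt{P_x(S)P_{x'}(S)}\,Q_{z(S)}(T)=G_h(x,x').
\end{equation}
For a pool point $x$, use \eqref{dec} and then Lemma \ref{poi}(b) with $T\sim Q_{z(S)}$ to get
\begin{equation}\label{trunc}
\E_J\|V_x-\bar V_x\|^2\le\sum_{S,T}P_x(S)Q_{z(S)}(T)\,1\{U_x>2\}\le3\delta^{10}.
\end{equation}
Let $M^*$ be the squared distance between the averages of $\bar V_x$ over the two halves of the pool. Then $M^*\le16$. By \eqref{exact} and \eqref{trunc}, $\E_JM^*$ is within $C\delta^5$ of the value of $M_h(k,k')$ computed from the empirical laws of the two halves. The expectation of that value is within $2/N$ of $M_h(k,k')$. This proves the first claim.

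\emph{Step 2: sampling from the pool.} Let $Z^*=\|n^{-1}\sum_iy_i\bar V_{x_i}\|$. Given the pool and $J$, the vector inside the norm deviates from its mean by at most $C/\sqrt n$ in expected norm. Changing one subject changes that vector by at most $4/n$. The bounded differences inequality gives
\begin{equation}\label{samp}
P\left(|Z^*-\sqrt{M^*}|>C\sqrt{\ell/n}\right)\le\delta .
\end{equation}
In the last step of the probe $S$ has law $\bar\pi$, so
\[
(Z^*)^2=\E_{I,S}A^2,\qquad A=\sum_{i=1}^{2n}y_i\omega_i\min\{U_{x_i}(S),2\}.
\]
Here $\sum_i\omega_i^2=2/n$, and therefore $|A|\le4$.

\emph{Step 3: comparing $\hat A$ with $A$.} Fix the pool and the sampled subjects, and let $J$ be random again. By \eqref{thin}, given $I$, the pair $(S,T)$ has law $P_{x_I}\otimes Q_{x_I}$. The following events hold together except with probability $C\delta^8$:
\begin{itemize}
\item[(E1)] $|\hat d-d|\le1$ for all pairs of sampled subjects;
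\item[(E2)] $d(x_I,z(S))\le R_0$;
\item[(E3)] $|\log\{Q_z(T)/Q_{x_I}(T)\}|\le\eta$ for all pool points $z$ with $d(z,x_I)\le R_1$;
\item[(E4)] $\sum_{i:\,d(x_i,x_I)>R_0}\omega_i\le\delta$.
\end{itemize}
The first three follow from Lemma \ref{poi}, \eqref{dec} and union bounds. For (E4), note that $\omega_i\le\{2\pi_{x_i}(S)/\pi_{x_I}(S)\}^{1/2}$. By \eqref{thin}, the expectation of this bound given $I$ is at most $\sqrt2\,G_h(x_i,x_I)$. That is at most $\sqrt2\,\delta^{12}$ for the indices in (E4), and Markov's inequality applies.

Suppose that (E1)--(E4) hold. Write $\mathcal C=\mathcal C(I)$, with center $v$. By Lemma \ref{cover} and (E1), $\mathcal C$ has $d$-diameter at most $R_1$ and contains every $i$ with $d(x_i,x_I)\le R_0$. By (E2) and (E3), the numbers $U_{x_i}(S)$ for $i\in\mathcal C$, and the number
\[
\chi=\sqrt{Q_v(T)/Q_{z(S)}(T)},
\]
all lie in $[e^{-\eta},e^\eta]$. Let $\zeta_i$ be $W_{i,\mathcal C}$ divided by its mean. We have
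\[
\frac{Q_v(T)}{Q_x(T)}=e^{t(\|v\|^2-\|x\|^2)}\prod_j\left(\frac{1-\lambda v_j^2}{1-\lambda x_j^2}\right)^{T_j}.
\]
Together with Lemma \ref{poi}(c), this yields the identity
\begin{equation}\label{key}
\hat A=\chi\sum_{i\in\mathcal C}y_i\omega_iU_{x_i}(S)+\chi\sum_{i\in\mathcal C}y_i\omega_iU_{x_i}(S)(\zeta_i-1).
\end{equation}
The factor $\chi$ is common to all $i$, so it does not disturb cancellation between the two classes.

By (E4), the first sum in \eqref{key} is within $2\delta$ of $A$. Given $(J,I,S)$, the $\zeta_i$ are independent with mean one. Symmetrization, Khintchine's inequality and Lemma \ref{poi}(c) bound the $L^{10\ell}$ norm of the second sum by $C(\ell\sum_i\omega_i^2)^{1/2}\le C\sqrt{\ell/n}$. By Markov's inequality, except with total probability $C\delta^8$,
\begin{equation}\label{AA}
|\hat A-A|\le2\eta|A|+C\sqrt{\ell/n}.
\end{equation}

Apply Markov's inequality once more. With probability at least $1-\delta$ over $J$ and the $W$'s, the conditional probability over $(I,S)$ that \eqref{AA} fails is at most $C\delta^7$. Clipping $\hat A$ to $[-4,4]$ does not increase its distance from $A$, and leaves that distance at most $8$. The triangle inequality in $L^2(I,S)$ now gives $|Z-Z^*|\le2\eta Z^*+C\sqrt{\ell/n}$. Combine this with \eqref{samp}. \hfill$\Box$

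\bigskip
The next lemma is an explicit form of the complex-analytic argument used for lossy population recovery \cite{PSW,DOS}.

\begin{lemma}\label{narrow}
Let $0<\tau\le1$ and $a>0$, and let the integer $m$ satisfy $m\ge48a$ and $m^2\ge24\tau qa$. There is a randomized rule that inspects at most $m$ coordinates of $u\in[0,\tau]^q$ and returns $\hat G$ with
\[
\Big|\E\hat G-\prod_j(1-u_j)\Big|\le2e^{-a},\qquad |\hat G|\le\exp(3a+2\tau qa/m).
\]
Moreover, $\E\hat G$ is a multilinear polynomial in $u$ of degree at most $m$.
\end{lemma}

\noindent\textbf{Proof.} Put $\beta=\min\{1/3,m/(2\tau q)\}$. Form a set $O$ by including each coordinate independently with probability $\beta\tau$. For each $j\in O$, toss a coin with success probability $u_j/\tau$. Let $\nu$ be the number of successes. Then, for complex $z$,
\[
\E\left(\frac{z-1+\beta}{\beta}\right)^{\nu}=f(z):=\prod_j(1-u_j+u_jz).
\]
We have $|f|\le1$ on the unit disc, and the target is $f(0)$. Let $\mathcal T$ be the circle $|z-1+\beta|=\beta$. The real part of $z/(1-z)$ is $-1/2$ on the unit circle and $1/(2\beta)-1$ on $\mathcal T$. It lies between these values in the region between the circles, which contains $0$. Define
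\[
\hat G_0=-\mathrm{Re}\,\frac1{2\pi\mathrm i}\oint_{\mathcal T}\left(\frac{z-1+\beta}{\beta}\right)^{\nu}e^{2az/(1-z)}\frac{dz}z .
\]
Apply the residue theorem to $f(z)e^{2az/(1-z)}/z$ in that region. The integrand is bounded near the tangency point $z=1$, so a shrinking neighborhood of that point contributes nothing. The unit circle contributes at most $e^{-a}$. Hence $|\E\hat G_0-f(0)|\le e^{-a}$. Also $|\hat G_0|\le e^{a/\beta}$, where $1/\beta\le3+2\tau q/m$.

Set $\hat G=\hat G_0$ if $|O|\le m$. Otherwise inspect nothing and set $\hat G=0$. Since $\E|O|\le m/2$, Chernoff's bound gives $P(|O|>m)\le e^{-m/6}$. The added bias is at most $e^{a/\beta-m/6}\le e^{-a}$, by the conditions on $m$. The last claim follows by conditioning on $O$. \hfill$\Box$

\begin{lemma}\label{signal}
Let $|x|$ be the number of ones in $x\in\{0,1\}^b$, and put $\mathcal D(z)=\sum_x\{\Gamma_0(x)-\Gamma_1(x)\}z^{|x|}$. Suppose that $|\mathcal D(z)|\ge\alpha$ for $0\le z\le e^{-s}$, where $s>0$. Then $g\ge c\alpha^2/\sqrt{bs}$ in the alternative model. The same bound holds if $q=b$, $\bi X$ is the bit vector itself, and there are two equally likely classes.
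\end{lemma}

\noindent\textbf{Proof.} Suppose that each bit is repeated $w$ times, so that $w\ge q/(4b)$ in both cases. Let $k,k'$ be classes that use different laws. The coin multiplies $M_h(k,k')$ by a factor of at least $1/2$. On the remaining features, $G_h(0,\cdot)$ has norm one in the reproducing kernel Hilbert space. The Cauchy--Schwarz inequality gives
\[
M_h(k,k')\ge\tfrac12\mathcal D\big(e^{-w/(2qh^2)}\big)^2\ge\alpha^2/2\qquad\text{for }h\le(8bs)^{-1/2}.
\]
Such pairs $(k,k')$ have probability at least $4/9$. Now use \eqref{mix}. \hfill$\Box$

\begin{lemma}\label{hard}
In Example 3.2 the following hold.

(a) The two laws of $m$ conditionally independent Bernoulli$(\sin^2(\phi/2))$ bits coincide if $m\le D$. For every $m$, their total variation distance is at most $6De^{-D^2/(2m)}$.

(b) $\E|x|\le Cb/D^2$ under both $\Gamma_0$ and $\Gamma_1$.

(c) In both settings of Lemma \ref{signal}, $g\ge b^{-1/2}e^{-C_1D^2/b}$ for an absolute constant $C_1$.
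\end{lemma}

\noindent\textbf{Proof.} The Fourier coefficients $\hat F(j)$ lie in $[0,1]$ and vanish for $|j|>D$. They satisfy $\hat F(0)=1$ and $\hat F(1)=\cos\{\pi/(D+2)\}$. Hence $\E\sin^2(\phi/2)\le1-\hat F(1)\le C/D^2$, which is (b). Since $1-\cos j\phi\le j^2(1-\cos\phi)$, we also have $\hat F(j)\ge1/2$ for $|j|\le D/4$. For a trigonometric polynomial $B$, the difference between its expectations under the two densities is
\begin{equation}\label{four}
\sum_{D<|j|\le3D+1}\hat F(|j|-2D-1)\,\hat B(j).
\end{equation}

For (a), let $B(\phi)$ be the conditional probability of an event involving $m$ bits. It has degree at most $m$, so \eqref{four} vanishes if $m\le D$. For $\mathrm{Im}\,\phi=y$,
\[
|B(\phi)|\le\{|\sin(\phi/2)|^2+|\cos(\phi/2)|^2\}^m=(\cosh y)^m\le e^{my^2/2}.
\]
Shifting the contour by $|j|/m$ gives $|\hat B(j)|\le e^{-j^2/(2m)}$. The sum \eqref{four} has at most $6D$ terms, and (a) follows.

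For (c), take $B(\phi)=\cos^{2b}(\phi/2)$. By Stirling's formula,
\[
\hat B(j)=4^{-b}\binom{2b}{b+j}\ge cb^{-1/2}e^{-Cj^2/b}\qquad\text{for }|j|\le3b/4 .
\]
All terms of \eqref{four} are now nonnegative. Keeping those with $2D+1-D/4\le j\le2D+1$, and using $D\ge\sqrt b$, we get $\Gamma_0(0)-\Gamma_1(0)\ge\theta:=e^{-CD^2/b}$. Thus $\mathcal D(z)\ge\theta-z\ge\theta/2$ for $0\le z\le\theta/2$. Apply Lemma \ref{signal} with $s=\log(2/\theta)$, and absorb the remaining factors into the exponent using $D^2/b\ge1$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{est}.}
We first analyze \eqref{gt}. For large $A_0$, there are at most $\ell$ values of $u$, and at most $C\ell$ values of $s$ for each. Every $n_s$, and also the total number of probes, is at most $C(\ell/\eta)^C\eps^{-2}$. We may therefore choose $A_0$ so that both are at most $1/(200\delta)$.

Fix $u$ and $s$. Choose the constant in $n_s$ so that the event in Lemma \ref{probe} implies $|Z-\sqrt{M^*}|\le2\eta\sqrt{M^*}+\eta\sqrt s$. On this event,
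\begin{equation}\label{sand}
\psi_s\{(1-9\eta)M^*\}\le\psi_s(Z^2)\le\psi_s\{(1+9\eta)M^*\}.
\end{equation}
Indeed, if $M^*\ge s/4$, then $|Z-\sqrt{M^*}|\le4\eta\sqrt{M^*}$ and $\psi_s$ is nondecreasing. If $M^*<s/4$, all three terms vanish.

Each outer term of \eqref{sand} lies in $[0,s]$ and is independent and identically distributed over the $B_{u,s}$ probes. If its mean is $\mu$, Bernstein's inequality shows that, except with probability $2\delta$, its average differs from $\mu$ by at most
\[
\eta\mu+\frac{2s\ell}{\eta B_{u,s}}\le\eta\mu+\frac{2\theta_u}\ell .
\]
All these events hold together with probability at least $0.95$.

For fixed $u$, the law of $M^*$, including the random choice of $h,k,k'$, does not depend on $s$. Moreover $z-2\theta_u\le\sum_s\psi_s(z)\le z$ for $0\le z\le32$. The sum over $s$ in \eqref{gt} is therefore within $C(\eta\E M^*+\theta_u)$ of $\E M^*$. By Lemma \ref{probe},
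\[
\Big|u\,\E M^*-\int_u^{2u}M_h\,dh\Big|\le Cu\delta .
\]
We have $\sum_uu\theta_u\le\eps$ and $\sum_uu\delta\le\eps$. Bandwidths outside $[\eps,1/\eps]$ contribute at most $3\eps$ to $\int M_h\,dh$. Hence
\[
P\{|\tilde g-g|\le C(\eta g+\eps)\}\ge0.95 .
\]

Next, $B_{u,s}n_s\le C\ell^4u/(\eta^3\eps)$. By \eqref{cost}, the expected cost is at most
\[
C(\ell/\eta)^C\max_{u\ge\eps}\frac{u\min(q,u^{-2})}\eps\le C(\ell/\eta)^C\,\frac{\min(\sqrt q,1/\eps)}\eps .
\]
Stop and return zero if the cost would exceed twenty times this bound. This has probability at most $0.05$. Running the procedure with $(c\eta,c\sigma\eps)$ in place of $(\eta,\eps)$ gives $|\tilde g-g|\le\eta g/4+\sigma\eps/2$ with probability at least $0.9$, within the stated cost.

It remains to estimate $\Delta/\sqrt q$. Draw $B$ independent pairs of subjects from the population, and read each pair on $B$ independent uniform features. For one pair, let $\hat v$ be the average squared difference and let $v=\|x-x'\|^2/q$. Given the pair, $\hat v$ has mean $v$ and variance at most $v/B$, so $\E|\sqrt{\hat v}-\sqrt v|\le B^{-1/2}$. The average of $\sqrt{\hat v}$ over the pairs thus estimates $\Delta/\sqrt q$ with mean absolute error at most $2B^{-1/2}$. Take $B=\lceil C/(\eta\sigma)^2\rceil$. By \textbf{C2}, the relative error is at most $\eta/4$ with probability at least $0.95$. Dividing $\tilde g$ by this estimate proves the theorem. \hfill$\Box$

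\bigskip
\noindent\textbf{Proof of Theorem \ref{screen}.}
(i) For each group, take the median of $\lceil C\log(r/\alpha)\rceil$ independent runs of Theorem \ref{est}, with relative error $1/8$ and additive error $\eps/8$. By Hoeffding's inequality and a union bound, $|\tilde\rho_l-\rho_l|\le(\rho_l+\eps)/8$ for all $l$ with probability at least $1-\alpha$. On this event, for any $x\ge\eps$, $\rho_l\ge x$ implies $\tilde\rho_l\ge3x/4$, and $\rho_l\le x/2$ implies $\tilde\rho_l\le11x/16$. Both claims follow.

(ii) Consider one group following Example 3.1. Here $\mathcal D(z)=\gamma(1-z)$, so Lemma \ref{signal} gives $\rho\ge c_1\gamma^2/\sqrt b$. Take
\[
b=\min(\lfloor q/2\rfloor,\lfloor c_2\eps^{-2}\rfloor),\qquad\gamma^2=\eps\sqrt b/c_1,
\]
with $c_2$ so small that $\gamma\le1/4$. Then $\rho\ge\eps$ in the alternative model.

Suppose that $s<b$ distinct bits of a subject have been seen and all were zero. A new bit then equals one with probability $f(\beta)=\beta/(b-s\beta)$. For $\beta\in[1/4,1/2]$, we have $1/(4b)\le f\le1/2$ and $0\le f'\le4/b$. Bounding the Kullback--Leibler divergence by the chi-square divergence shows that this reading contributes at most $128\gamma^2/b$. Every other kind of reading has the same conditional law in the two models.

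Now make the $r$ groups conditionally independent given $Y$. Let $\mathbb P_0$ use the null model for every group, and let $\mathbb P_l$ use the alternative model for group $l$ only. Let $N^{(l)}$ be the number of entries read in group $l$. The probabilities of keeping group $l$ under these two laws differ by at least $1/3$. Pinsker's inequality and the chain rule, applied to the sequence of readings, give
\[
\frac29\le\frac{128\gamma_l^2}{b_l}\,\E_0N^{(l)} .
\]
Thus $\E_0N^{(l)}\ge c\sqrt{b_l}/\eps$. Sum over $l$.

If instead we take $b=1$ and $\gamma^2=\eps/c_1$, each subject supplies at most one informative reading. The same inequality then proves Remark \ref{rows}. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{panel}.}
\emph{Lower bounds.} Theorem \ref{screen}(ii) with $r=1$ gives
\begin{equation}\label{base}
\log N_m\ge\tfrac12\log(1/\eps)
\end{equation}
for small $\eps$. Let $b=\lfloor e^{-8C_1-2}q_*\rfloor$, and note that $\min(q,\sqrt H)=\min(q_*,\sqrt H)$. If $b<64$, then $q_*$ is bounded. In that case (i) is vacuous for small $c$, and $H/m\le C\log(1/\eps)$, so \eqref{base} suffices for (ii).

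If $b\ge64$, use Example 3.2 with
\[
D=\Big\lfloor\min\Big\{b/4,\sqrt{b(4+\Lambda/C_1)}\Big\}\Big\rfloor .
\]
Then $\sqrt b\le D\le b/4$ and $D\ge c\min(q,\sqrt H)$. By Lemma \ref{hard}(c),
\[
\rho\ge b^{-1/2}e^{-4C_1-\Lambda}\ge q_*^{-1/2}e^{1-\Lambda}=\eps .
\]
Any $m$ adaptive readings of a subject can be simulated from its coin and $m$ conditionally independent bits, by supplying the next bit whenever a new one is requested. If $m\le D$, Lemma \ref{hard}(a) shows that the readings have the same law in the null and alternative models. This proves (i).

A test of cost $N_m$ examines at most $N_m$ subjects. Coupling them one at a time gives $1/3\le6N_mDe^{-D^2/(2m)}$. In case (ii) we have $c\sqrt H\le D\le\eps^{-2}$, so $\log N_m\ge cH/m-C\log(1/\eps)$. A convex combination of this bound and \eqref{base} gives the lower bound in (ii).

\emph{Upper bound.} Put $\eps'=c\sigma\eps$ and $h_*=q_*^{-1/2}$. For $h\in[\eps',1/\eps']$, define
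\[
\tau_h=\min\{1,1/(qh^2)\},\qquad e^{-a_h}=\frac{\eps'}{h_*}\min(1,h_*^2/h^2).
\]
Then $\int e^{-a_h}dh\le2\eps'$. Also $a_h\le C\Lambda+2\log_+(h/h_*)$ and $\tau_hq\le Cq_*\min(1,h_*^2/h^2)$. It follows that
\[
\tau_hqa_h\le CH,\qquad a_h\le C\log(1/\eps).
\]
In case (ii) we have $\sqrt H\le q$, which implies $\Lambda\le q_*$. Hence $\log(1/\eps)\le\Lambda+\log\sqrt{q_*}\le2\sqrt H$. The conditions of Lemma \ref{narrow} therefore hold for $(\tau_h,a_h)$ when $m\ge C\sqrt H$. We may also assume $m\le CH$, by using a smaller panel if necessary; this increases $H/m$ by at most one.

Apply that lemma with
\begin{equation}\label{uj}
u_j=1-e^{-t(x_j-x_j')^2/2},
\end{equation}
so that $u_j\le\tau_h$ and $\prod_j(1-u_j)=G_h(x,x')$. Draw $h$ uniformly from $[\eps',1/\eps']$. Compute $\hat G$ for a fresh pair $(\bi X,\bi X^\circ)$ and for a fresh pair $(\bi X,\bi X')$, and multiply their difference by $\sqrt{2/\pi}\,(1/\eps'-\eps')$. By \eqref{mix}, the result estimates $g$ with bias at most $10\eps'$. Its absolute value is at most $\exp[C\{H/m+\log(1/\eps)\}]$.

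By Hoeffding's inequality, an average of $\exp[C\{H/m+\log(1/\eps)\}]$ independent copies is within $\sigma\eps/3$ of $g$ with probability at least $2/3$. Each copy costs at most $4m\le C\eps^{-3}$ entries. By \textbf{C2}, $\rho\ge\eps$ implies $g\ge\sigma\eps$, so thresholding the average at $\sigma\eps/2$ gives the required test. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{order}.}
Apply Lemma \ref{narrow} with $\tau=1$ and $a=m^2/(48q)$. Its conditions hold because $m\le q$. Write $\E\hat G=\prod_j(1-u_j)+\mathcal E(u)$. The function $\mathcal E$ is multilinear and bounded in absolute value by $2e^{-a}$ on $[0,1]^q$. Hence $\mathcal E(u)$ is the expectation of $\mathcal E$ at a vector of independent Bernoulli$(u_j)$ variables, and
\[
|\mathcal E(u)-\mathcal E(0)|\le4e^{-a}\Big\{1-\prod_j(1-u_j)\Big\}.
\]
Substitute \eqref{uj}, which lies in $[0,1]$ for all real $x,x'$. Each monomial of $\E\hat G$ involves at most $m$ features. By hypothesis, it has the same mean for $(\bi X,\bi X^\circ)$ as for $(\bi X,\bi X')$. Therefore
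\[
\tfrac12M_h\le4e^{-a}\big[\E\{1-G_h(\bi X,\bi X^\circ)\}+\E\{1-G_h(\bi X,\bi X')\}\big].
\]
Integrating with \eqref{mix} gives $\gCov\le4e^{-a}(\E\|\bi X-\bi X^\circ\|+\Delta)\le8e^{-a}\Delta$.

For the second claim, use Example 3.2 with $b=q$ and $D=m$. Let $\bi X$ be the bit vector itself, with two equally likely classes. By Lemma \ref{hard}, any $m$ features are independent of $Y$, $\gCov=\sqrt q\,g\ge e^{-C_1m^2/q}$, and $\Delta\le2\E\|\bi X\|\le C\sqrt q/m\le C$. Since $m^2/q\ge1$, it follows that $\rho\ge e^{-Cm^2/q}$. \hfill$\Box$

\begin{thebibliography}{99}
\small

\bibitem{AP} Awerbuch, B. and Peleg, D. (1990). Sparse partitions. \emph{Proc. 31st FOCS}.

\bibitem{BPRF} Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B}, 68.

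\bibitem{BG} Blanchet, J. and Glynn, P. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proc. Winter Simulation Conference}.

\bibitem{BIVW} Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. \emph{Proc. CRYPTO}.

\bibitem{BMTW} Bogdanov, A., Mande, N. S., Thaler, J. and Williamson, C. (2019). Approximate degree, secret sharing, and concentration phenomena. \emph{Proc. APPROX/RANDOM}.

\bibitem{BCWZ} Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. \emph{Proc. 40th FOCS}.

\bibitem{CZ} Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. \emph{Electron. J. Stat.}, 15.

\bibitem{CPS} Choi, I., Pandey, S. and Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

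\bibitem{CLZ} Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. \emph{J. Amer. Statist. Assoc.}, 110.

\bibitem{Dang} Dang, X., Nguyen, D., Chen, Y. and Zhang, J. (2021). A new Gini correlation between quantitative and qualitative variables. \emph{Scand. J. Stat.}, 48.

\bibitem{DOS} De, A., O'Donnell, R. and Servedio, R. (2020). Sharp bounds for population recovery. \emph{Theory of Computing}, 16.

\bibitem{DDM} Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2023). Compress then test: powerful kernel testing in near-linear time. arXiv:2301.05974.

\bibitem{FL} Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70.

\bibitem{GR} Goldreich, O. and Ron, D. (2023). Testing distributions of huge objects. \emph{TheoretiCS}, 2.

\bibitem{HH} Huang, C. and Huo, X. (2017). An efficient and distribution-free two-sample test based on energy statistics and random projections. arXiv:1707.04602.

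\bibitem{Levin} Levin, L. A. (1987). One way functions and pseudorandom generators. \emph{Combinatorica}, 7.

\bibitem{LZZ} Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. \emph{J. Amer. Statist. Assoc.}, 107.

\bibitem{MSW} Mahabadi, S., Silwal, S. and Wagner, T. (2026). Random Fourier features in near-linear time. arXiv:2610.14751.

\bibitem{NS} Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4.

\bibitem{PT} Phillips, J. M. and Tai, W. M. (2018). The GaussianSketch for almost relative error kernel distance. arXiv:1811.04136.

\bibitem{PSW} Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. COLT}.

\bibitem{SD} Sang, Y. and Dang, X. (2023). Grouped feature screening for ultrahigh-dimensional classification via Gini distance correlation. arXiv:2304.08605.

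\bibitem{VG} Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. \emph{Proc. SIGGRAPH}.

\bibitem{ZS} Zhu, C. and Shao, X. (2021). Interpoint distance based two sample tests in high dimension. \emph{Bernoulli}, 27.

\end{thebibliography}

\end{document}
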